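# Capacity Inverse Minimum Cost Flow Problem for Locally Optimal Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capacity inverse minimum cost flow problem, arc capacities are changed so that a given feasible flow becomes optimal. We ask how many changes are needed if the flow is already locally optimal, in the sense that no cheaper feasible flow exceeds it on at most $r$ arcs.

For networks with $n$ nodes, arbitrary rational costs and no loops or parallel arcs, we show that $4n^2/r$ changes suffice and can be found by one minimum cost circulation. There also exists a solution with at most $16n/r$ changes at every node. Both bounds have the right order for $r\le n/4$. If only the arcs leaving a node are counted, the worst case is exactly the extremal function of the Caccetta–Häggkvist problem.

As consequences, we determine up to a constant factor how far the least number of changes can exceed its set covering relaxation. We also show that an assignment which is far from optimal can be recognized on a random sample of agents whose size depends neither on the number of agents nor on the costs.

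**Keywords:** inverse problems, minimum cost flows, negative cycles, local optimality

## 1 Introduction

An inverse optimization problem starts from an observed solution and asks for a small change of the data that makes this solution optimal. Observed solutions are seldom arbitrary. They often come from local search, or from small groups of participants who trade until no such group can gain. It is natural to expect that a small change will then suffice. In this paper we quantify this expectation for network flows.

Let $G=(N,A)$ be a directed graph with $n$ nodes, costs $c_{ij}$, capacities $u_{ij}$ and supplies $b(i)$. The minimum cost flow problem [1] is

$$\min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}\ :\ \sum_{j}x_{ij}-\sum_{j}x_{ji}=b(i)\ \ \forall i\in N,\quad 0\le x\le u\Big\}.$$

Throughout, $G$ has no loops or parallel arcs, although opposite arcs are allowed. The costs are rational and may have either sign. After scaling we take them to be integers.

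Ahuja and Orlin [2] solve the rectilinear inverse problem with variable costs by a circulation in the residual graph. Güler and Hamacher [8] introduced the *capacity inverse minimum cost flow problem* (IMCF), in which the capacities vary instead. They reduce it to deleting arcs from the negative cycles of the residual graph. They show that it is polynomially solvable under the Chebyshev norm and $\mathcal{APX}$-hard under the rectilinear norm, and they compute exact solutions from a set covering model. Liu and Yao [12] treat the Hamming distance, and Bérczi et al. [4] study the parameterized complexity of the underlying deletion problem.

These papers concern the computation of a best change. To our knowledge, it has not been asked how large that change can be for a locally optimal flow. For an integer $r\ge0$, call a feasible flow $\hat x$ **$r$-optimal** if every cheaper feasible flow exceeds $\hat x$ on more than $r$ arcs. For an assignment this means that no $r$ or fewer agents can lower their total cost by exchanging jobs.

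The closest earlier results concern graphs without costs. Fox, Keevash and Sudakov [7] prove that a digraph without cycles of at most $r$ arcs becomes acyclic after the deletion of $25n^2/r^2$ arcs. Huang et al. [9] deduce that an Eulerian digraph with $m$ arcs has a cycle of length at most $6n^2/m$. The first result applies to IMCF when all residual cycles are negative and all their arcs can be deleted, as in the feedback arc set problem. A general residual graph may contain many short nonnegative cycles, and some of its arcs cannot be deleted. The bound $O(n^2/r^2)$ is then false.

We show that the correct order is $n^2/r$, whatever the costs are. For an $r$-optimal flow with $r\ge1$ we obtain the following.

- At most $4n^2/r$ capacities have to be changed, and such a change can be found in polynomial time (Theorem 5).
- There exists a change that affects at most $16n/r$ arcs at every node (Theorem 7).
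- For an assignment of $k$ agents and $r>73$, it suffices to forbid $k/(r-73)$ jobs for each agent. The statement that fewer than $k/r$ always suffice, for all $k$ and $r$, is equivalent to the Caccetta–Häggkvist conjecture (Theorem 10 and Corollary 11).

In each case the proof finds a large subgraph in which *every* cycle is negative. On this subgraph the costs no longer matter, and arguments from extremal graph theory apply.

Section 2 states the problem in terms of cycles and gives the lower bound. Section 3 bounds the total change, and Section 4 bounds the change at a single node. Section 5 applies the results to the set covering model and to sampling. The last section lists what remains open.

## 2 Problem Definition

Fix a feasible flow $\hat x$. Its residual graph has two kinds of arcs.

1. Each $(i,j)\in A$ with $\hat x_{ij}<u_{ij}$ gives a *forward arc* $(i,j)$ of cost $c_{ij}$. The set of these arcs is $A_F$.
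2. Each $(i,j)\in A$ with $\hat x_{ij}>0$ gives a *backward arc* $(j,i)$ of cost $-c_{ij}$.

A forward and a backward arc with the same ends are different arcs. Each ordered pair of nodes carries at most one forward arc. We write $c$ also for the residual costs. Cycles are directed and have no repeated nodes unless stated otherwise.

A flow is optimal if and only if its residual graph has no negative cycle [1]. A **deletion set** is a set $D\subseteq A_F$ that meets every negative cycle. Setting $\hat u_{ij}=\hat x_{ij}$ on $D$ and $\hat u_{ij}=u_{ij}$ elsewhere makes $\hat x$ optimal. Conversely, every solution $\hat u$ of IMCF lowers the capacities of some deletion set to the flow values [8, Proposition 1].

We write $\tau$ for the least size of a deletion set. Thus $\tau$ is the least number of capacities that have to be changed. It equals the rectilinear optimum if all forward arcs have $u_{ij}-\hat x_{ij}=1$.

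**Lemma 1.** *The flow $\hat x$ is $r$-optimal if and only if every negative cycle of its residual graph has more than $r$ forward arcs.*

**Proof:** Sending a small amount of flow around a negative cycle gives a cheaper flow, which exceeds $\hat x$ only on the forward arcs of the cycle. Conversely, let $x$ be a cheaper feasible flow. Then $x-\hat x$ decomposes into residual cycles whose forward arcs all satisfy $x_{ij}>\hat x_{ij}$, and one of these cycles is negative. □

In particular, IMCF is feasible exactly when $\hat x$ is $0$-optimal.

All our examples are assignment problems with unit capacities and nonnegative costs. Let $\Gamma$ be a digraph on $\{1,\dots,k\}$ with arc weights $w_{ij}\ge-1$. Take $k$ agents and $k$ jobs, so that $n=2k$. Agent $i$ may do job $i$ at cost $1$. For every arc $(i,j)$ of $\Gamma$, agent $i$ may also do job $j$ at cost $1+w_{ij}$. Let $\hat x$ assign job $i$ to agent $i$.

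The forward arcs are then the arcs of $\Gamma$. A residual cycle with $\ell$ forward arcs corresponds to a cycle of $\Gamma$ with $\ell$ arcs and the same cost. We call this the *assignment instance of* $(\Gamma,w)$.

For $1\le r<k$, let $I_{k,r}$ be the assignment instance of the complete digraph with

$$w_{ij}=-1\quad (i<j),\qquad w_{ij}=r-1\quad (i>j).$$

**Proposition 2.** *The given flow of $I_{k,r}$ is $r$-optimal, and $\tau\ge k(k-r)/(2r)$. In particular, $\tau\ge n^2/(16r)$ if $r\le n/4$.*

**Proof:** Every cycle has an arc $(i,j)$ with $i>j$. A cycle with at most $r$ arcs therefore costs at least $(r-1)-(r-1)=0$.

Any $r+1$ nodes, visited in increasing order, form a cycle of cost $-1$. Hence a deletion set, viewed as an undirected graph on $\{1,\dots,k\}$, has no independent set of size $r+1$. By Turán's theorem it has at least $k(k-r)/(2r)$ edges. □

## 3 Locally Optimal Flows Under Rectilinear Norm ($L_1$)

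In this section $r\ge1$, and $\mu_i>0$ are node weights. We write $\mu(S)=\sum_{i\in S}\mu_i$. Given a linear order of the nodes, an arc is *leftward* if its head precedes its tail, and *rightward* otherwise.

We need two lemmata on graphs without short cycles. The first follows the ball growing argument of [7]. The second uses the idea of [9] of measuring arc lengths in a linear order. Our versions allow node weights and backward arcs, and they have smaller constants.

**Lemma 3.** *Let $H$ be a subgraph of the residual graph in which every cycle has more than $r$ forward arcs. There is a linear order of $N$ such that all leftward arcs of $H$ are forward arcs and*

$$\sum_{(i,j)\in H\ \mathrm{leftward}}\mu_i\mu_j\ \le\ \frac{\pi^2}{2r^2}\,\mu(N)^2 .$$

**Proof:** We use induction on the number of nodes. One node is trivial. Otherwise, scale the weights so that $\mu(N)=1$.

It suffices to find a nonempty proper subset $S\subset N$ such that all arcs of $H$ leaving $S$ are forward arcs and

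$$\sum_{(i,j)\in H\ \text{leaving } S}\mu_i\mu_j\ \le\ \frac{\pi^2}{r^2}\,\mu(S)(1-\mu(S)).\tag{1}$$

Indeed, we then order both parts by induction and put $S$ last. The three contributions add up to at most $\frac{\pi^2}{2r^2}\big(\mu(S)+\mu(N\setminus S)\big)^2$.

If $H$ is not strongly connected, take a set $S$ with no leaving arc. Otherwise, choose an arc $(v',v)$ of $H$. Let $d(i)$ be the least number of forward arcs on a path from $v$ to $i$ in $H$. Then $d(v')\ge r$. For $-1\le t\le r$ put

$$S_t=\{i: d(i)\le t\},\qquad \mu(S_t)=\sin^2\theta_t,\qquad \theta_t\in[0,\pi/2].$$

Fix $t$ with $0\le t\le r-1$. The set $S_t$ contains $v$ and not $v'$. Let $x,y,z$ be the weights of $S_{t-1},S_t,S_{t+1}$, so that $0<y<1$. Every arc leaving $S_t$ is a forward arc from $S_t\setminus S_{t-1}$ to $S_{t+1}\setminus S_t$. The left side of (1) for $S=S_t$ is therefore at most $(y-x)(z-y)$.

We apply the Cauchy–Schwarz inequality to the decompositions

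$$z=\frac{z-y}{1-y}+\frac{y(1-z)}{1-y},\qquad 1-x=\frac{y-x}{y}+\frac{x(1-y)}{y}.$$

It gives

$$\sqrt{\frac{(y-x)(z-y)}{y(1-y)}}\ \le\ \sqrt{z(1-x)}-\sqrt{x(1-z)}\ =\ \sin(\theta_{t+1}-\theta_{t-1})\ \le\ \theta_{t+1}-\theta_{t-1}.$$

The sum of the right sides over $t=0,\dots,r-1$ is at most $\theta_r+\theta_{r-1}\le\pi$. One of them is thus at most $\pi/r$, and the corresponding $S_t$ satisfies (1). □

**Lemma 4.** *Let $f\ge0$ be a circulation on the arcs of the residual graph with $f_{ij}\le\mu_i\mu_j$ on the forward arcs. If every cycle in the support of $f$ has more than $r$ forward arcs, then*

$$\sum_{(i,j)\in A_F}f_{ij}\ \le\ \frac4r\,\mu(N)^2 .$$

**Proof:** Scale $\mu$ and $f$ so that $\mu(N)=1$. The sum is at most $1$. For $r\ge2$ it is at most $1/2$, because the support contains no two opposite forward arcs. So we may assume $r\ge6$.

Put $\beta=\pi^2/(2r^2)$ and apply Lemma 3 to the support of $f$. The leftward arcs carry total flow at most $\beta$. Partition $[0,1]$, in the order of the nodes, into intervals $J_i$ of length $\mu_i$ with midpoints $m_i$. Flow conservation gives $\sum f_{ij}(m_j-m_i)=0$, where the sum runs over all residual arcs. Hence

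$$\sum_{\text{rightward}}f_{ij}(m_j-m_i)=\sum_{\text{leftward}}f_{ij}(m_i-m_j)\le\beta.\tag{2}$$

Define $g:[0,1]^2\to[0,1]$ to be $f_{ij}/(\mu_i\mu_j)$ on $J_i\times J_j$ for each rightward forward arc $(i,j)$, and zero elsewhere. Then $\iint g$ is the total flow on these arcs, and $g(\xi,\eta)$ vanishes for $\eta<\xi$. By (2), we have $\iint g(\xi,\eta)(\eta-\xi)\le\beta$. With $\sigma=\pi/r$ we obtain

$$\sigma\iint g\ \le\ \iint g(\xi,\eta)(\eta-\xi)+\iint_{\xi\le\eta}\max\{0,\sigma-(\eta-\xi)\}\ \le\ \beta+\frac{\sigma^2}{2}=\sigma^2 .$$

The forward arcs therefore carry at most $\sigma+\beta=\pi/r+\pi^2/(2r^2)$. For $r\ge6$ this is at most $4/r$. □

We now bring in the costs. For $\mu\equiv1$ the circulation below is essentially the one used in [2] for the cost inverse problem, except that the backward arcs are uncapacitated.

**Circulation Algorithm**

1. Number the residual arcs $1,2,\dots$ and add $2^{-\ell}$ to the cost of arc $\ell$. Call the new costs $c'$.
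2. Give each forward arc $(i,j)$ capacity $\mu_i\mu_j$, and each backward arc infinite capacity.
3. Compute a circulation $f$ of minimum cost with respect to $c'$.

   Output: the set $D$ of forward arcs with $f_{ij}=\mu_i\mu_j$.

Since $c$ is integral, Step 1 keeps negative cycles negative and makes all other cycles positive.

**Theorem 5.** *Let $\hat x$ be $r$-optimal with $r\ge1$. The circulation algorithm returns a deletion set $D$, and*

$$\sum_{(i,j)\in D}\mu_i\mu_j\ \le\ \sum_{(i,j)\in A_F}f_{ij}\ \le\ \frac4r\,\mu(N)^2 .$$

*For rational weights it runs in polynomial time. In particular, $\tau\le 4n^2/r$.*

**Proof:** No negative cycle consists of backward arcs only, so an optimal circulation $f$ exists. It can be computed in polynomial time [1].

Every negative cycle contains a saturated arc, since otherwise more flow could be sent around it. Thus $D$ is a deletion set.

No cycle in the support of $f$ has positive $c'$-cost, since otherwise its flow could be reduced. Every cycle in the support is therefore negative with respect to $c$. By Lemma 1 it has more than $r$ forward arcs. Lemma 4 gives the bound, and $\mu\equiv1$ gives the last statement. □

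**Corollary 6.** *Let $\hat x$ be $r$-optimal with $r\ge1$, and suppose that $u_{ij}-\hat x_{ij}\le\mu_i\mu_j$ for all $(i,j)\in A$. Then IMCF has a solution with $\|\hat u-u\|_1\le4\mu(N)^2/r$. In particular, if $u_{ij}-\hat x_{ij}\le U$ on all arcs, there is a solution with $\|\hat u-u\|_1\le 4Un^2/r$.*

By Proposition 2 the order $n^2/r$ is best possible for $r\le n/4$. The worst case of IMCF thus exceeds that of the feedback arc set problem by a factor of order $r$.

## 4 Changes at a Single Node

Theorem 5 bounds the average number of changes per node. We now bound the maximum. First we count all arcs at a node, and choose the weights $\mu$ by a fixed point argument. Then we count the leaving arcs only, for which the worst case can be identified exactly.

**Theorem 7.** *If $\hat x$ is $r$-optimal with $r\ge1$, there is a deletion set with at most $16n/r$ arcs incident to each node.*

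**Proof:** Let $\Delta=\{a\in\mathbb R^N: a\ge0,\ \sum_i a_i=1\}$. For $a\in\Delta$, run the circulation algorithm with $\mu_i=a_i+1/n$. Then $\mu(N)=2$, so by Theorem 5 every optimal circulation has total flow at most $16/r$ on the forward arcs.

*The optimal circulation is unique.* The difference of two optimal circulations decomposes conformally into cycles, which may traverse arcs in either direction. A small multiple of each such cycle can be added to the first circulation, so each has nonnegative signed cost. The total cost is zero, so each has signed cost zero. But the signed $c'$-cost of a cycle is an integer plus a nonempty signed sum of distinct numbers $2^{-\ell}$, and this is never zero. We denote the optimal circulation by $f(a)$.

*The map $f$ is continuous.* Every cycle in the support of $f(a)$ contains a forward arc, so all entries of $f(a)$ are at most $16/r$. Suppose that $a^\nu\to a$ and $f(a^\nu)\to f^*$. Then $f^*$ is feasible for $a$. For every $\varepsilon\in(0,1)$, the circulation $(1-\varepsilon)f(a)$ is feasible for $a^\nu$ once $\nu$ is large, because the capacities are positive. Hence $f^*$ is optimal for $a$, and $f^*=f(a)$.

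Define the *load* of node $v$ by

$$L_v(a)=\sum_{(i,j)\in A_F:\ v\in\{i,j\}}\frac{f_{ij}(a)}{\mu_i\mu_j}.$$

The loads are continuous in $a$. Since $\mu_i\mu_j\ge(a_i+a_j)/n$, they satisfy

$$\sum_{v}a_vL_v(a)=\sum_{(i,j)\in A_F}f_{ij}(a)\,\frac{a_i+a_j}{\mu_i\mu_j}\ \le\ \frac{16n}{r}.\tag{3}$$

Put $e_v(a)=\max\{0,L_v(a)-16n/r\}$ and $E(a)=\sum_ve_v(a)$. As in Nash's proof of the existence of equilibria [13], consider the continuous map

$$a\mapsto\frac{a+e(a)}{1+E(a)}$$

from $\Delta$ to itself. By Brouwer's theorem it has a fixed point $a$, and there $E(a)\,a=e(a)$. If $E(a)>0$, every node with $a_v>0$ has load greater than $16n/r$, contradicting (3). So all loads are at most $16n/r$. Each arc of the deletion set returned for this $a$ contributes $1$ to the load of both its ends. □

The order $n/r$ is best possible. By Proposition 2, for $r\le n/4$ every deletion set of $I_{k,r}$ has at least $n/(8r)$ arcs at some agent.

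We turn to the leaving arcs. Let $q\ge0$ be an integer. A **$q$-trap** is a nonempty node set $W$ together with a set $T$ of residual arcs inside $W$ such that

- every cycle in $T$ is negative, and
- every node of $W$ is the tail of a backward arc of $T$ or of more than $q$ forward arcs of $T$.

Lemma 8 below is a form of the duality for cyclical games with prohibitions due to Karzanov and Lebedev [10]; see also Khachiyan et al. [11]. We include a short proof by the usual value iteration for such games (cf. [5]).

For a potential $p\in\mathbb Z^N$, the reduced cost of a residual arc is $c^p_{ij}=c_{ij}-p_i+p_j$. Call the arc *violated* if $c^p_{ij}<0$. A node is *overloaded* if it is the tail of a violated backward arc or of more than $q$ violated forward arcs. Let $C\ge1$ be an integer upper bound on the absolute values of the costs.

**Potential Algorithm**

1. Set $p=0$ and $T_i=\emptyset$ for all $i\in N$.
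2. IF no node is overloaded, STOP and output the set of violated arcs.
3. Choose an overloaded node $i$. Replace $T_i$ by the set of violated arcs leaving $i$, and then decrease $p_i$ by $1$.
4. IF $p_i>-nC$, GO TO Step 2. Otherwise output the set $W$ of nodes reachable from $i$ along arcs of $\bigcup_jT_j$, together with $T=\bigcup_{j\in W}T_j$.

**Lemma 8.** *There is either a deletion set with at most $q$ arcs leaving each node or a $q$-trap, but not both. The potential algorithm finds one of them in at most $n^2C$ iterations.*

**Proof:** Suppose that both exist. After the deletion, every node of $W$ still has a leaving arc in $T$. So a cycle of $T$ survives, and it is negative, a contradiction.

Each potential is decreased at most $nC$ times, which gives the bound on the iterations. If the algorithm stops in Step 2, the violated arcs are forward arcs, and at most $q$ of them leave each node. They meet every negative cycle, because the cost of a cycle equals its reduced cost.

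Suppose that the algorithm stops in Step 4. Every arc of $T_j$ has reduced cost at most $0$ directly after $T_j$ is recorded. Until $T_j$ is replaced, $p_j$ stays fixed and the other potentials can only decrease, so this remains true. Consequently $p_l\le p_j+C$ for $(j,l)\in T_j$.

All nodes of $W$ therefore have potential at most $-nC+(n-1)C<0$. Each of them has been chosen in Step 3, which gives the second property of a trap.

For the first property, take a cycle in $T$, and let $l$ be its node that was decreased last. The arc $(j,l)$ of the cycle was recorded before this decrease, so its reduced cost is now at most $-1$. The other arcs have reduced cost at most $0$. Hence the cycle is negative. □

From now on, $N'$ denotes a set of $h\ge1$ nodes that contains the head of every forward arc. We may always take $N'=N$. For an assignment we take the set of jobs, so that $h=k$.

**Lemma 9.** *Suppose that IMCF is feasible and that a $q$-trap exists. Then there is a digraph $\Gamma$ on a nonempty subset of $N'$, possibly with loops but without parallel arcs, with the following properties.*

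1. *Every node has out-degree at least $q+1$.*
2. *For every cycle $Z$ of $\Gamma$, loops included, there is a negative residual cycle whose forward arcs all have their heads on $Z$.*

**Proof:** Let $(W,T)$ be the trap. Starting from $i\in W$, follow backward arcs of $T$ until a node $\rho(i)$ is reached that is the tail of more than $q$ forward arcs of $T$. Possibly $\rho(i)=i$. This walk cannot repeat a node, for that would give a negative cycle of backward arcs, and IMCF would be infeasible.

The nodes of $\Gamma$ are the heads of the forward arcs of $T$. Put an arc from $i$ to $j$ if $(\rho(i),j)$ is a forward arc of $T$. Different forward arcs leaving $\rho(i)$ have different heads, which proves the first property.

A cycle $Z$ of $\Gamma$ expands into a closed walk in $T$ whose forward arcs end on $Z$. This walk contains a cycle, and every cycle in $T$ is negative. □

Let $\delta(h,r)$ be the largest minimum out-degree of a simple digraph that has at most $h$ nodes and no cycle of at most $r$ arcs.

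**Theorem 10.** *If $\hat x$ is $r$-optimal with $r\ge1$, there is a deletion set with at most $\delta(h,r)$ arcs leaving each node. For all $h,r\ge1$ this bound is attained by an assignment problem with $h$ agents.*

**Proof:** Put $q=\delta(h,r)$ and suppose that no such deletion set exists. Lemmata 8 and 9 give a digraph $\Gamma$ with at most $h$ nodes and minimum out-degree at least $q+1$.

A cycle of $\Gamma$ with $\ell$ arcs yields a negative residual cycle with at most $\ell$ forward arcs, since these arcs have distinct heads. By Lemma 1, $\ell>r$. So $\Gamma$ has no loops and no cycle of at most $r$ arcs. This contradicts the definition of $\delta(h,r)$.

For the second statement, take a digraph attaining $\delta(h,r)$ and give all its arcs weight $-1$. The given flow of its assignment instance is $r$-optimal. A deletion set must leave the digraph acyclic, so it contains all arcs leaving some node. If there are fewer than $h$ agents, add agents who can do only their own job. □

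The Caccetta–Häggkvist conjecture [6] states that a simple digraph with $h$ nodes and minimum out-degree at least $d\ge1$ has a cycle of length at most $\lceil h/d\rceil$. Shen [14] proved that it has a cycle of length at most $\lceil h/d\rceil+73$.

**Corollary 11.** *Consider $r$-optimal assignments of $k$ agents.*

1. *For $r>73$, every such assignment becomes optimal after forbidding at most $k/(r-73)$ jobs for each agent. Hence $\tau\le k^2/(r-73)$.*
2. *For all $k,r\ge1$, it can be necessary to forbid $\lfloor(k-1)/r\rfloor$ jobs for some agent.*
3. *Fewer than $k/r$ jobs per agent suffice for all $k,r\ge1$ and all such assignments if and only if the Caccetta–Häggkvist conjecture holds.*

**Proof:** By Theorem 10, all three statements concern $d=\delta(k,r)$. If $d\ge1$, Shen's theorem gives $r+1<k/d+74$, which proves the first.

For the second, join each $i\in\mathbb Z_k$ to its next $\lfloor(k-1)/r\rfloor$ successors. This digraph has no cycle of at most $r$ arcs.

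For the third, note that $\lceil k/d\rceil\le r$ is equivalent to $d\ge k/r$. The conjecture thus says precisely that $\delta(k,r)<k/r$ for all $k$ and $r$. □

For $r\to\infty$ and $r=o(k)$, the worst case per agent is therefore $(1+o(1))k/r$. By Proposition 2, the worst case of $\tau$ lies between $(\frac12-o(1))k^2/r$ and $(1+o(1))k^2/r$.

## 5 Set Covering and Sampling

The results of this section do not assume that $\hat x$ is locally optimal. We first consider the set covering model of [8] for the number of changed arcs. Its linear relaxation is

$$\tau^*=\min\Big\{\sum_{e\in A_F}y_e\ :\ y\ge0,\quad \sum_{e\in Z\cap A_F}y_e\ge1\ \text{ for every negative cycle } Z\Big\}.$$

Rounding up all entries that are at least $1/n$ gives $\tau\le n\tau^*$. The true dependence is on the square root of $\tau^*$.

**Theorem 12.** *If IMCF is feasible, then $\tau\le5n\sqrt{\tau^*}$. The instances $I_{k,r}$ with $2\le r\le k/2$ have $\tau^*=\Theta(n^2/r^2)$ and $\tau\ge n\sqrt{\tau^*}/23$.*

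**Proof:** We may assume $\tau^*>0$. Let $y$ be optimal and put $r=\lceil2n/\sqrt{\tau^*}\rceil$. Delete the forward arcs with $y_e\ge1/r$, of which there are at most $r\tau^*$. Every remaining negative cycle has more than $r$ forward arcs. Theorem 5 and $\tau^*\le n^2$ give

$$\tau\le r\tau^*+\frac{4n^2}{r}\le4n\sqrt{\tau^*}+\tau^*\le5n\sqrt{\tau^*}.$$

In $I_{k,r}$, call $(i,j)$ *ascending* if $i<j$ and *descending* otherwise, and call $|i-j|$ its span. A negative cycle with $s\ge1$ descending arcs has more than $(r-1)s$ ascending arcs, and hence at least $r$. Their total span equals that of the descending arcs, which is less than $sk$. Their average span is thus less than $k/(r-1)$. So at least $r/2$ of them have span less than $2k/(r-1)$.

We obtain a feasible solution by putting $y_e=2/r$ on all ascending arcs of span less than $2k/(r-1)$. It shows that

$$\tau^*\le\frac{4k^2}{r(r-1)}\le\frac{8k^2}{r^2}.$$

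Proposition 2 gives $\tau\ge k^2/(4r)$. With $n=2k$ we obtain $n\sqrt{\tau^*}\le16\sqrt2\,\tau\le23\tau$. Finally, the first part of the theorem gives $\tau^*\ge(\tau/(5n))^2=\Omega(n^2/r^2)$. □

Next we show that a flow which needs many changes can be improved within a small random part of the network. Bender and Ron [3] proved the corresponding statement for acyclicity. Lemma 9 allows us to use their sampling argument with arbitrary costs.

**Theorem 13.** *Let $0<\varepsilon\le1$. Suppose that IMCF is feasible and that every deletion set has more than $\varepsilon h$ arcs leaving some node. Draw*

$$t=\Big\lceil\frac4\varepsilon\ln\frac4\varepsilon\Big\rceil+1$$

*nodes from $N'$ uniformly and independently. With probability at least $9/10$, there is a negative cycle whose forward arcs all end in sampled nodes.*

**Proof:** Lemmata 8 and 9 with $q=\lfloor\varepsilon h\rfloor$ give a digraph $\Gamma$ in which every node has more than $\varepsilon h$ out-neighbours. The sample misses $\Gamma$ with probability at most $(1-\varepsilon)^t$.

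Given that a particular draw lies in $\Gamma$, the other draws miss its out-neighbours with probability at most $(1-\varepsilon)^{t-1}$. The probability that any of these events occurs is at most

$$(t+1)(1-\varepsilon)^{t-1}\le\big((4/\varepsilon)^2+3\big)(\varepsilon/4)^4<\frac1{10}.$$

If none occurs, the sampled nodes induce a nonempty subgraph of $\Gamma$ in which every node has a leaving arc. This subgraph has a cycle, and Lemma 9 applies. □

In particular, suppose that an assignment of $k$ agents has $\tau>\varepsilon k^2$. Then $t$ random agents can, with probability at least $9/10$, lower their total cost by exchanging jobs among themselves. This test reads at most $t^2$ costs and never rejects an optimal assignment.

The sample size is best possible up to a factor $\mathcal O(\log(1/\varepsilon))$. For $\varepsilon\le1/3$, take $r=\lfloor1/(3\varepsilon)\rfloor$ and $k>3r$. Then $I_{k,r}$ has $\tau>\varepsilon k^2$, although no $r$ agents can gain by an exchange.

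## 6 Conclusions and Future Work

We have determined, up to a constant factor, how many capacities may have to be changed to make an $r$-optimal flow optimal. In networks without loops or parallel arcs, and for $r\le n/4$, the answer is of order $n^2/r$ in total and of order $n/r$ at a single node. It does not depend on the size of the costs. For the arcs leaving a node, the worst case coincides with the Caccetta–Häggkvist function.

Three questions remain open. First, our bounds on $\tau$ for assignments differ asymptotically by a factor of two. Second, only the total bound comes with a polynomial algorithm. Theorem 7 is an existence result, and the potential algorithm is pseudopolynomial. Third, we do not know whether $\mathcal O(1/\varepsilon)$ random agents suffice to reveal an improving exchange when $\tau>\varepsilon k^2$.
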